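# Myopic Agents with Designed Costs Match the Best Finite Automaton on Balanced Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian agents who act in sequence. Each receives a conditionally i.i.d. signal, observes some earlier messages, and sends one of $D$ messages to minimize her own expected cost. A designer fixes a single cost function, which depends only on an agent's message and the true hypothesis. We determine the long-run average accuracy that the designer can guarantee over all equilibria and all *balanced* networks, a class that includes the tandem and the complete network. For any finite set of hypotheses, any signal distributions and any loss function, it equals the accuracy of the best time-invariant randomized automaton with $D$ states. For two equally likely hypotheses and bounded signals, the optimal error is therefore $1/(1+\gamma^{(D-1)/2})$, where $\gamma$ is the ratio of the extreme likelihood ratios.

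We then examine the tandem alone. The same two-hypothesis formula is exact when the log-likelihood ratio has a log-concave density and ties follow a fixed priority order. In contrast, we give a composite testing problem with bounded likelihood ratios in which three messages and a suitable fixed cost function yield arbitrarily small error.

## 1 Introduction

### 1.1 Motivation

Dia [Dia09] asked whether myopic agents in a tandem benefit from having more messages than there are hypotheses. She added a "don't know" message to a binary test, and showed that with bounded signals the error still fails to vanish. Three messages do suffice when a designer dictates the decision rules [Kop75].

This leaves open how much accuracy the additional messages can deliver. Their meaning cannot be assigned by decree, since a myopic agent sends whichever message is cheapest for her. The designer can act only through the costs.

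Dia also recalled a question of Hellman and Cover [HC70]: do people who retain only a coarse summary, such as "like", "indifference" or "dislike", learn as the optimal finite automaton does? We answer the corresponding question about the accuracy of myopic Bayesian agents.

### 1.2 Problem Statement

A designer is given a testing problem, $D$ messages, and a loss function that measures the accuracy of a message. She chooses one cost function for all agents. It cannot depend on an agent's position or on other agents' messages. What is the smallest long-run loss that she can guarantee?

### 1.3 Contributions

Our main result, Theorem 1, identifies this loss with that of the best $D$-state automaton, for finitely many hypotheses and in the worst case over balanced networks. It has two parts.

- For every automaton, there is an explicit cost function under which myopic agents do at least as well in the long run, up to any given tolerance. This holds in every equilibrium of every balanced network, with no additional messages (Theorem 2).
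- For every cost function, there is a balanced network and an equilibrium in which the agents do no better than the best automaton (Theorem 3).

We also show that the original decisions can keep their true costs, with only added "don't know" messages being priced (Theorem 4). For any finite number of hypotheses, we determine the order of the number of messages needed to reach a given error (Corollary 2).

Finally, we ask whether the tandem alone can do better. For two equally likely hypotheses, bounded signals and priority tie-breaking, it cannot if the log-likelihood ratio has a log-concave density. Without log-concavity, it gains at most a factor $3/2$ in the error exponent as $D$ grows (Theorem 5). With many hypotheses, the gain can be arbitrarily large (Theorem 6).

### 1.4 Outline

Section 2 reviews earlier work. Sections 3 and 4 define the model and the benchmarks. Section 5 proves the equivalence, Section 6 treats the tandem, and Section 7 concludes.

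## 2 Background and Prior Work

### 2.1 Decentralized Hypothesis Testing

Cover [Cov69] and Koplowitz [Kop75] obtained vanishing error with finitely many messages by using time-varying rules that look for long runs. The schedule in Section 6.2 is a variant of their idea. Hellman and Cover [HC70] found the optimal time-invariant error for two hypotheses. Yakowitz [Yak74] studied several hypotheses, and [BOS23] surveys the field. None of these machines has to respect incentives.

Piccione and Rubinstein [PR97] and Wilson [Wil14] showed that an optimal bounded-memory rule is a best response to its own continuation values. We also use continuation values, in the manner of policy improvement [How60]. Our agents, however, know their positions and may see many messages, so they generally do not follow the automaton. We show that their departures from it cannot worsen the long-run guarantee, whether or not the automaton is optimal.

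### 2.2 Social and Observational Learning

With two hypotheses and bounded signals, learning fails in the standard finite-action models [BHW92, SS00, Dia09], and it also fails for forward-looking agents with finite memory [DOT13]. It can be restored by rich action sets [Lee93], or by specially constructed networks [Che26, Sug26].

Comparing an agent with a neighbor whom she could copy is the improvement principle [BF04, ADLO11]. Kartik, Lee, Liu and Rappoport [KLLR24] use it to bound the agents' own utility, for given preferences, in very general networks. We optimize over preferences and measure accuracy by a separate, fixed loss. This requires a second comparison, in which the agent runs one step of an automaton.

Section 6.1 uses two known ideas. Log-concavity prevents beliefs from jumping into a cascade [HH12, SST21]. An induction bounds the beliefs of agents who observe their most recent predecessors, as Chen [Che26] shows for binary actions.

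### 2.3 Summary of Previous Work

Table 2.1 gives the optimal long-run error for two equally likely hypotheses, bounded signals and $D\ge3$ messages.

| Decision rules | Error |
|---|---|
| Designed, time-varying | $0$ [Kop75] |
| Designed, time-invariant | $1/(1+\gamma^{(D-1)/2})$ [HC70] |
| Myopic, tandem, $D=3$, given abstention cost | Positive [Dia09] |
| Myopic, best cost function, worst balanced network | $1/(1+\gamma^{(D-1)/2})$ [Corollary 1] |

*Table 2.1: Known and new results.*

## 3 The Model

### 3.1 The Network: Agents and Interaction

The hypothesis $H$ takes values in a finite set $\mathcal H$ and has a prior with full support. (Only Theorem 6(a) uses an infinite set.) Given $H=\theta$, the signals $X_1,X_2,\ldots$ are i.i.d. with law $P_\theta$.

Agent $t$ has a neighborhood $B(t)\subseteq\{1,\ldots,t-1\}$. Neighborhoods may be random. They are independent of each other, of $H$ and of the signals, and their laws are common knowledge. The agent observes $X_t$, $B(t)$ and the messages of the agents in $B(t)$. She then sends a message $M_t\in\mathcal M$, where $|\mathcal M|=D\ge2$. In the *tandem*, $B(t)=\{t-1\}$ for $t\ge2$.

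### 3.2 The Decision Problem

All agents share a cost function $J:\mathcal M\times\mathcal H\to\mathbb R$. In an *equilibrium*, each agent minimizes the conditional expectation of $J(M_t,H)$, resolving ties arbitrarily, possibly by private randomization. In the *priority equilibrium*, ties are resolved by a fixed order on $\mathcal M$.

Accuracy is measured by a loss $r:\mathcal M\times\mathcal H\to[0,1]$, and we write
$$e_t=E[r(M_t,H)].$$
For example, a decoder $d:\mathcal M\to\mathcal H$ gives the error probability, with $r(m,\theta)=\mathbf 1\{d(m)\ne\theta\}$. We keep $r$ separate from $J$ because a cheap "don't know" message lowers costs without making anyone better informed.

## 4 Learning: Benchmarks and Guarantees

### 4.1 Finite Automata

**Definition 1.** An *automaton* on $\mathcal M$ consists of a law for $Y_0$, which does not depend on $H$, and a fixed randomized rule that produces $Y_t$ from $(Y_{t-1},X_t)$. We denote its transition matrix under $\theta$ by $Q_\theta$. Its long-run and discounted losses are
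$$g=\lim_{N\to\infty}\frac1N\sum_{t=1}^N E[r(Y_t,H)],\qquad v_\eta=\eta\sum_{t\ge1}(1-\eta)^{t-1}E[r(Y_t,H)].$$
The infimum of $g$ over all automata is denoted by $V(r)$.

The limit $g$ exists because the chains are finite. Since Cesàro convergence implies Abel convergence, $v_\eta\to g$ as $\eta\downarrow0$.

### 4.2 Balanced Networks

Let $k(t)=\max B(t)$, with $\max\emptyset=0$, and define
$$w_N(k)=\sum_{t\le N}P(k(t)=k),\qquad \Delta_N=\sum_{k=1}^N\bigl(1-w_N(k)\bigr)^+.$$

**Definition 2.** A network is *balanced* if $\Delta_N=o(N)$. It has *expanding observations* if $k(t)\to\infty$ in probability.

In a balanced network, a typical agent is the latest neighbor of about one successor. If every agent observes her immediate predecessor, whomever else she observes, then $\Delta_N=1$.

**Definition 3.** The *guarantee* of a cost function $J$ is
$$W(J,r)=\sup\ \limsup_{N\to\infty}\frac1N\sum_{t=1}^N e_t,$$
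where the supremum is over all balanced networks and all equilibria.

## 5 Learning with D-valued Messages

**Theorem 1.** For every finite set of hypotheses, every signal structure, every $D$ and every loss $r$,
$$\inf_J W(J,r)=V(r).$$

The inequality $\le$ follows from Theorem 2, and the inequality $\ge$ from Theorem 3.

### 5.1 From Automata to Cost Functions

Fix an automaton and $\eta\in(0,1)$. We charge each message the discounted loss of the automaton started from that message:
$$J(\cdot,\theta)=\eta\sum_{j\ge0}(1-\eta)^jQ_\theta^j\,r(\cdot,\theta).\tag{5.1}$$
This function takes values in $[0,1]$ and satisfies
$$J(\cdot,\theta)=\eta\, r(\cdot,\theta)+(1-\eta)\,Q_\theta J(\cdot,\theta).\tag{5.2}$$

**Theorem 2.** Under the cost function (5.1), every equilibrium of every network satisfies
$$\sum_{t=1}^N(e_t-v_\eta)^+\le\frac{\Delta_N}{\eta}\qquad\text{for all }N.\tag{5.3}$$
In particular, $W(J,r)\le v_\eta$. If every agent observes her immediate predecessor, then also
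$$\limsup_{t\to\infty}e_t\le v_\eta,\qquad \eta\sum_{t\ge1}(1-\eta)^{t-1}e_t\le v_\eta.$$

*Proof.* Let $c_t=E[J(M_t,H)]$ and $q_t=E[(Q_HJ)(M_t,H)]$. By (5.2),
$$c_t=\eta e_t+(1-\eta)q_t.\tag{5.4}$$
Each agent has the following three options.

1. She can draw $Y_0$ herself and run one step of the automaton on her signal. This costs $E[J(Y_1,H)]=v_\eta$, so $c_t\le v_\eta$.
2. If she observes agent $k$, she can copy $M_k$, at expected cost $c_k$.
3. If she observes agent $k$, she can run one step of the automaton from $M_k$, at expected cost $q_k$.

The last two costs are unaffected by conditioning on $B(t)$, since $B(t)$ is independent of $(H,M_k,X_t)$. Set $f_k=\min\{c_k,q_k\}\in[0,1]$. Then
$$c_t\le P(k(t)=0)+\sum_{k\ge1}P(k(t)=k)f_k.$$
Summing over $t\le N$ gives $\sum_t c_t\le N-\sum_k w_N(k)(1-f_k)$. Therefore
$$\sum_{k=1}^N(c_k-f_k)\le\sum_{k=1}^N(1-w_N(k))(1-f_k)\le\Delta_N.$$
On the other hand, (5.4) and $c_k\le v_\eta$ give
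$$c_k-f_k=\frac{\eta}{1-\eta}(e_k-c_k)^+\ge\eta(e_k-v_\eta)^+.$$
This proves (5.3).

If every agent observes her predecessor, then $\Delta_N=1$, so $(e_t-v_\eta)^+\to0$. Moreover, $c_{t+1}\le q_t$, so (5.4) gives $\eta e_t\le c_t-(1-\eta)c_{t+1}$. Multiplying by $(1-\eta)^{t-1}$ and summing bounds the discounted loss by $c_1\le v_\eta$. ∎

The last conclusion holds at every discount rate. It is therefore informative even when $V(r)=0$ and only the speed of learning is at issue.

### 5.2 From Cost Functions to Automata

The converse is harder. Myopic rules vary with time, and time-varying rules can beat every automaton. We construct a network in which almost all agents within each long stage face nearly the same decision problem.

**Theorem 3.** For every cost function $J$, there is a balanced network with expanding observations and $|B(t)|\le1$ whose priority equilibrium satisfies
$$\liminf_{N\to\infty}\frac1N\sum_{t=1}^N e_t\ge V(r).$$

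The *law* of a message is the family $x=(x_\theta)_{\theta\in\mathcal H}$ of its conditional distributions. We use the norm $\|x\|=\max_\theta\|x_\theta\|_1$.

An agent who observes a single message with law $x$ uses a rule that depends only on $x$. We fix this rule arbitrarily on events of probability zero, and denote its transition matrices by $Q^x$. Her message then has law $xQ^x$. Let $x^\emptyset$ be the law of the message of an agent who observes nobody.

Fix $\eta\in(0,1/2)$, and set
$$\epsilon=\eta^2,\qquad F(x)=(1-\eta)xQ^x+\eta x^\emptyset.$$
The map $F$ need not be continuous.

An *$\eta$-agent* observes nobody with probability $\eta$, and otherwise observes one agent drawn from a *sampling distribution*. If this distribution puts weights $\lambda_i$ on agents with laws $y_i$, then her law is $\sum_i\lambda_iF(y_i)$.

Fix an existing agent, called the *seed*. An *extension* is a finite sequence of new $\eta$-agents, each sampling among the seed and the earlier new agents. Let $C$ be the set of laws of all agents in all extensions. It depends on the seed only through her law, and $F(C)\subseteq C$. It is also convex, because we can place two extensions one after the other and let a new agent mix two of their sampling distributions.

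**Lemma 1.** There are $y_1,\ldots,y_n,z_1,\ldots,z_n\in C$, not necessarily distinct, such that
$$y_i=\frac{1-\epsilon}{n}\sum_{j=1}^nF(y_j)+\epsilon z_i\qquad\text{for all }i,\tag{5.5}$$
and each $y_i$ has expected loss at least $V(r)-3\eta$.

*Proof.* Choose $x^\circ$ in the relative interior of $C$. Choose $\rho\in(0,1]$ so that $C$ contains every point of its affine hull within distance $\rho$ of $x^\circ$. Let $\delta=\epsilon\rho/3$.

Cover the closure $\overline C$ by finitely many open balls of radius $\delta$ with centers $a_l\in C$. Let $(\psi_l)$ be a continuous partition of unity subordinate to this cover. By Brouwer's theorem, some $x\in\overline C$ satisfies
$$x=(1-\epsilon)\sum_l\psi_l(x)F(a_l)+\epsilon x^\circ.$$

Approximate $(\psi_l(x))_l$ within $\delta$ in $\ell_1$ by a rational probability vector with the same support. Represent this vector as the uniform distribution on a list $y_1,\ldots,y_n$ of centers. Each $y_i$ is within $\delta$ of $x$, and so is
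$$x'=\frac{1-\epsilon}{n}\sum_jF(y_j)+\epsilon x^\circ.$$
The point $z_i=x^\circ+(y_i-x')/\epsilon$ lies in the affine hull of $C$, within $2\delta/\epsilon<\rho$ of $x^\circ$. Thus $z_i\in C$, and (5.5) holds.

Now consider the following automaton. At each step, with probability $\eta$, it applies the rule of an agent who observes nobody. Otherwise it applies the rule associated with $y_j$, for a uniformly random $j$. Let $R$ denote its transition matrices. They contract distances between laws by a factor $1-\eta$, so there is a unique stationary law $\sigma$. The expected loss of $\sigma$ is the automaton's long-run loss, which is at least $V(r)$.

Since $\|y_i-y_j\|\le2\delta\le\epsilon$, the law $y_iR$ is within $\epsilon$ of $\frac1n\sum_jF(y_j)$. By (5.5), $y_i$ is within $2\epsilon$ of the same point. Hence
$$\|y_i-\sigma\|\le3\epsilon+(1-\eta)\|y_i-\sigma\|.$$
This gives $\|y_i-\sigma\|\le3\eta$, and the bound on the loss follows. ∎

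*Proof of Theorem 3.* We build the network in stages. Stage $j$ uses $\eta_j=1/(j+2)$. Its seed is the last agent of the previous stage, or agent 1 if $j=1$. Apply Lemma 1, obtaining a list of length $n_j$.

The stage begins with an extension, of some size $s_j$, that realizes all the laws $y_i$ and $z_i$. It continues with $G_j$ *generations*, each consisting of $n_j$ further $\eta_j$-agents.

- In the first generation, the $i$th agent uses the sampling distribution that realizes $y_i$.
- In later generations, her sampling distribution is a mixture. It gives weight $1-\eta_j^2$ to the uniform distribution on the previous generation, and weight $\eta_j^2$ to the sampling distribution that realizes $z_i$.

By (5.5), the $i$th agent of every generation has law exactly $y_i$. In particular, the law of the next seed does not depend on $G_j$. We can therefore determine all the $s_j$ and $n_j$ first, and then choose
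$$G_j\ge j\sum_{i\le j+1}(s_i+2n_i).$$

Given $N$, call an agent *regular* if she belongs to a generation whose successor in the same stage is complete by time $N$. If $N$ lies in stage $j+1$, at most $1+N/j$ of the first $N$ agents are not regular. A regular agent $k$ in stage $i$ has
$$w_N(k)\ge(1-\eta_i)(1-\eta_i^2),\qquad e_k\ge V(r)-3\eta_i.$$
Since $\eta_i\to0$, the network is balanced and the stated bound holds.

Finally, with probability $1-\eta_j$, an agent in stage $j$ observes the seed of that stage or a later agent. Thus observations are expanding. ∎

### 5.3 Pricing Only the "Don't Know" Messages

The cost function (5.1) reprices every message. In [Dia09], decisions carry their true costs and only abstention has an adjustable price. The construction adapts to this restriction if the prices may depend on the hypothesis.

**Theorem 4.** Let $A$ be a finite set of decisions with cost $\ell:A\times\mathcal H\to[0,1]$. Suppose that a $D$-state automaton with decoder $d:\mathcal M\to A$ has long-run cost $g$. For every $\epsilon>0$, one can add $D$ "don't know" messages to $A$ so that:

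1. under every hypothesis, each added message costs strictly more than the best decision;
2. if every agent observes her immediate predecessor, then in every equilibrium each agent has expected cost at most $g+\epsilon$, and the expected total number of agents who abstain is finite.

*Proof.* Let $r(m,\theta)=\ell(d(m),\theta)$, choose $\eta$ with $v_\eta\le g+\epsilon/2$, and define $J$ by (5.1). Give the added message $*_m$ the cost $J(m,\theta)+\epsilon/2$. The first claim holds because $J(m,\theta)$ is an average of costs of decisions.

Let $c_t$ be the expected cost of agent $t$. By sending $*_{Y_1}$, the first agent ensures $c_1\le g+\epsilon$.

Agent $t+1$ can copy any decision that she observes. After observing $*_m$, she can choose $d(m)$ with probability $\eta$, and otherwise run one step of the automaton and abstain accordingly. By (5.2), this saves $\eta\epsilon/2$ under every hypothesis. Thus
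$$c_{t+1}\le c_t-\frac{\eta\epsilon}{2}P(M_t\notin A).$$
Costs are nonnegative, so the second claim follows. ∎

### 5.4 The Number of Messages

For two hypotheses, let $L=dP_1/dP_0$ and $\gamma=\operatorname{ess\,sup}L/\operatorname{ess\,inf}L$. Suppose the priors are equal and $1<\gamma<\infty$. Hellman and Cover [HC70] proved that the infimum of the long-run error over randomized $D$-state automata and decoders is
$$e^*_D=\frac1{1+\gamma^{(D-1)/2}}.\tag{5.6}$$
Theorem 1 now gives the following.

**Corollary 1.** Under these assumptions, the infimum of the guaranteed error over cost functions and decoders on $D$ messages is $e_D^*$.

For several hypotheses, we combine Theorem 1 with elementary automata of the kind studied in [HC70, Yak74].

**Corollary 2.** Consider $h\ge2$ hypotheses with distinct signal laws. Let $D(\epsilon)$ be the least number of messages with which some cost function and decoder guarantee error at most $\epsilon$.

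(a) If some pair of hypotheses has a likelihood ratio bounded away from both zero and infinity, then $D(\epsilon)=\Theta(\log(1/\epsilon))$.

(b) Otherwise, $D(\epsilon)=h$ for all sufficiently small $\epsilon$.

*Proof.* By Theorem 1, it suffices to study automata.

(a) The lower bound follows by applying (5.6) to the bounded pair.

For the upper bound, we run a knockout tournament. In a match between $i$ and $j$, choose an event $E$ and a number $p$ with $P_j(E)<p<P_i(E)$. A counter starts at zero. On $E$ it moves up with probability $1-p$, and off $E$ it moves down with probability $p$. Its drift is $P_\theta(E)-p$, which is positive under $i$ and negative under $j$.

Hypothesis $i$ wins at $+n$ and $j$ wins at $-n$. The winner meets the next hypothesis, and the machine halts after $h-1$ matches. It has $O(h^2n)$ states, and the probability that the true hypothesis loses a match is exponentially small in $n$.

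(b) Small error requires at least $h$ messages. By assumption, the relation "$P_i\le CP_j$ for some constant $C$" is a partial order. Number the hypotheses so that it fails whenever $i>j$. Given $\delta\in(0,1)$, choose for each $i>j$ an event $E_{ij}$ with $P_j(E_{ij})<\delta^{h+1}P_i(E_{ij})$. Let $\lambda=\min_{i>j}P_i(E_{ij})/h$.

The automaton has states $1,\ldots,h$. For $i>j$, it moves from $j$ to $i$ with probability $\lambda/P_i(E_{ij})$ when $E_{ij}$ occurs. It moves from $i$ to $j$ with probability $\lambda\delta^{h-i+1}$, regardless of the signal.

Under hypothesis $\theta$, state $\theta$ is entered from each other state with probability at least $\lambda\delta^{h-\theta}$. It is left with probability at most $h\lambda\delta^{h-\theta+1}$. The long-run error is therefore at most $h\delta$. ∎

## 6 Learning in the Tandem

Theorem 2 applies to the tandem, but Theorem 3 chooses its own network. We now ask how much better the designer can do when the network is known.

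### 6.1 Two Hypotheses

Assume equal priors. Let $S=\log L(X_1)$ have essential infimum $-a$ and essential supremum $b$, where $0<a,b<\infty$. Thus $\gamma=e^{a+b}$.

**Theorem 5.** Suppose each agent observes her last $K$ predecessors, where $1\le K\le\infty$. Fix any cost function on $D$ messages and any decoder. Let $e_t$ be the error probability in the priority equilibrium.

(a) If $S$ has a log-concave density under $P_0$, then $e_t\ge e_D^*$ for all $t$. Consequently, the infimum of $\limsup_t e_t$ over cost functions and decoders is exactly $e_D^*$.

(b) Without log-concavity, $e_t\ge\frac12\gamma^{-(3D+1)/4}$ for all $t$.

*Proof.* We express beliefs as log odds. Each message is chosen on an interval of posterior beliefs. These intervals have at most $D-1$ finite endpoints, which we call *thresholds*.

Let $x$ be the belief implied by the messages that an agent observes. In each part, we find an interval containing zero such that, if it contains $x$, it also contains the belief obtained by further conditioning on the agent's message. Discarding old messages averages posterior probabilities, and so preserves the interval. By induction, the belief implied by $M_t$ lies in it.

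(a) For $-a<s<b$,
$$\frac{P_1(S>s)}{P_0(S>s)}=e^sE_0[e^{S-s}\mid S>s]\le e^{s+a}.\tag{6.1}$$
Indeed, log-concavity makes the conditional law of $S-s$ stochastically decreasing in $s$, and at $s=-a$ the expectation equals $e^a$.

Let $O$ be the union of the intervals $(\tau-b,\tau+a)$ over all thresholds $\tau$. Let $U^+\ge0$ and $U^-\le0$ be the nearest points to zero, on either side, outside $O$. Then $U^+-U^-\le(D-1)(a+b)$, and every threshold is at most $U^+-a$ or at least $U^++b$.

Suppose $x\le U^+$. A message whose interval lies in $(-\infty,U^+]$ leaves the belief at most $U^+$. Any other message of positive probability is sent exactly when $x+S>\tau$, up to null events, for some $-\infty\le\tau\le U^+-a$. If $\tau-x\le-a$, the belief remains $x$. Otherwise, (6.1) bounds it by $\tau+a\le U^+$. Exchanging the hypotheses shows that beliefs also stay at least $U^-$.

Let $\epsilon_0,\epsilon_1$ be the two conditional error probabilities. We have shown that $1-\epsilon_1\le e^{U^+}\epsilon_0$ and $1-\epsilon_0\le e^{-U^-}\epsilon_1$. If $e_t<1/2$, then $\epsilon_0\epsilon_1\le e_t^2$ gives
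$$\gamma^{D-1}\ge\frac{(1-\epsilon_0)(1-\epsilon_1)}{\epsilon_0\epsilon_1}=1+\frac{1-2e_t}{\epsilon_0\epsilon_1}\ge\Bigl(\frac{1-e_t}{e_t}\Bigr)^2.$$
Thus $e_t\ge e_D^*$. Theorem 2 and (5.6) give the matching upper bound.

(b) Now let $U^+$ be the smallest nonnegative number outside $\bigcup_\tau[\tau-b,\tau+a+b)$, and suppose $x\le U^+$. If $[x-a,x+b]$ contains no threshold, the message reveals nothing further. If it contains a threshold $\tau$, then $\tau-b\le U^+$, which forces $U^+\ge\tau+a+b\ge x+b$. In both cases the new belief is at most $U^+$.

If $n_+$ thresholds are positive, then $U^+\le a+b+n_+(a+2b)$. Symmetrically, if $n_-$ thresholds are negative, beliefs stay at least some $U^-\le0$ with $|U^-|\le a+b+n_-(2a+b)$. Since $n_++n_-\le D-1$,
$$\min\{U^+,|U^-|\}\le a+b+(D-1)\frac{(a+2b)(2a+b)}{3(a+b)}\le\frac{3D+1}{4}(a+b).$$
The claim follows from
$$e_t\ge\frac12\sum_m\min_\theta P(M_t=m\mid H=\theta)\ge\frac12e^{-\min\{U^+,|U^-|\}}.\qquad∎$$

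This also determines how to price the "don't know" message of [Dia09].

**Corollary 3.** Consider the tandem with messages $0,*,1$. A correct guess costs $0$, a wrong guess costs $1$, and $*$ costs $c\in(0,1/2)$. Assume that $S$ has a log-concave density and $a=b$. If $c\le e_2^*$, every agent abstains almost surely. If $c>e_2^*$, the probability of abstention tends to zero, and the error tends to
$$\frac{c}{c+(1-c)\sqrt\gamma}.$$
This limit decreases to $e_3^*$ as $c\downarrow e_2^*$.

*Proof.* The thresholds are $\pm\tau$, where $\tau=\log((1-c)/c)$. If $c\le e_2^*$, then $\tau\ge b$, and the first claim follows by induction.

Otherwise, the proof of Theorem 5(a) confines beliefs to $[-\tau-b,\tau+b]$. Expected costs are nonincreasing, so an agent's gain over copying tends to zero. This gain is a continuous function of her predecessor's law. Hence, under any limit law, copying is almost surely optimal. Every message of positive probability must then have belief $\pm(\tau+b)$ and be the corresponding guess. The limiting error is $1/(1+e^{\tau+b})$. ∎

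Theorem 5(a) can fail for discrete signals. Take binary signals that are correct with probability $2/3$, so that $e_2^*=1/3$. Let a wrong guess of $1$ cost $1.1$, and a wrong guess of $0$ cost $1$. The third agent has conditional errors $11/27$ and $5/27$. Every later error is therefore at most her expected cost, $17.1/54<1/3$.

### 6.2 Many Hypotheses

With many hypotheses, there is no lower bound that depends only on $D$ and the likelihood ratios. A fixed cost function can make the tandem follow a time-varying schedule.

Let the signals take values in $\{0,1,\alpha,\beta,\omega\}$. The hypothesis is their distribution $p=(p_s)$, and the messages are $0,*,1$. The loss $r$ is zero if the message names the strictly more probable of the signals $0$ and $1$, and is one otherwise.

**Theorem 6.** Let $\epsilon>0$.

(a) For every prior with a density on the simplex, there is a cost function under which the tandem has a unique equilibrium, up to null events, and $e_t\le\epsilon$ for all large $t$.

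(b) The same holds for the uniform prior on some finite set of hypotheses, depending on $\epsilon$, for which all likelihood ratios are at most $6$ and $V(r)\ge1/37$.

*Proof.* We describe a schedule, and then find costs that make each of its steps strictly optimal.

**I. The schedule.** Put $M_0=0$. The *transfer* $m\xrightarrow{s}m'$ instructs an agent to send $m'$ if she observes message $m$ and signal $s$, and to copy otherwise. Begin with
$$0\xrightarrow{\alpha}*,\qquad *\xrightarrow{\beta}1,\qquad 1\xrightarrow{\omega}*.$$
For $i\in\{0,1\}$ and $j=1-i$, let block $B_i$ consist of
$$*\xrightarrow{i}i,\qquad i\xrightarrow{j}*,\qquad\text{and then }k\text{ repetitions of }*\xrightarrow{i}i.$$
After the first three transfers, repeat the pair $(B_0,B_1)$ a total of $n$ times. Let $N$ be the total number of transfers. All agents after $N$ copy.

Let $u_i=(1-p_i)^k$, and suppose $p_1>p_0>0$. Over one pair of blocks, message $1$ becomes another message with probability at most $u_1$. Either other message becomes $1$ with probability at least $\rho=p_1^2u_0(1-u_1)$. The final error is thus at most
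$$(1-\rho)^n+u_1/\rho,$$
and $u_1/\rho\to0$ as $k\to\infty$. If $p_0>p_1>0$, apply the same argument to the $n-1$ pairs $(B_1,B_0)$. The final block $B_1$ never changes message $0$.

In case (a), dominated convergence lets us choose $k$, and then $n$, so that the expected error is at most $\epsilon$.

In case (b), choose $k$ and $n$ so that the error is at most $\epsilon$ uniformly on
$$\Omega=\{p:\ \min_s p_s\ge1/10,\ |p_1-p_0|\ge1/10\}.$$
Regard polynomials in $p$ as polynomials in the four free variables $p_s$, $s\ne\omega$. Since $\Omega$ has nonempty interior, it contains a finite set $\mathcal H$ on which no nonzero polynomial of degree at most $N+1$ vanishes identically. Enlarge $\mathcal H$ so that it is invariant under exchanging $p_0$ and $p_1$. All likelihood ratios are at most $6$. Applying (5.6), with $D=3$ and $\gamma\le36$, to each exchanged pair gives $V(r)\ge1/37$.

**II. The available cost functions.** Write the $t$th transfer as $m_t\xrightarrow{s_t}m_t'$. Let $x_t(m)$ be the probability, given $p$, that the schedule produces $M_t=m$. Define the polynomials
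$$\varphi_0=1,\qquad\varphi_t=x_{t-1}(m_t)\,p_{s_t}\quad(1\le t\le N).$$
Transfer $t$ moves mass $\varphi_t$ from $m_t$ to $m_t'$.

For $t\ge2$, the schedule has $m_t\in\{m_{t-1},m_{t-1}'\}$. Hence $x_{t-1}(m_t)$ equals $\pm\varphi_{t-1}$ plus a combination of earlier $\varphi$'s, and $\deg\varphi_t=t$ by induction. Comparing degrees shows that the polynomials
$$1,\qquad\varphi_tp_s\quad(0\le t\le N,\ s\ne\omega)\tag{6.2}$$
are linearly independent. By induction, their span also contains every $\varphi_t$ and every $\varphi_tp_\omega=\varphi_t-\sum_{s\ne\omega}\varphi_tp_s$.

Normalize $J(0,\cdot)=0$, and define on this span
$$\Lambda(f)=-\bigl(E[J(*,p)f(p)],\ E[J(1,p)f(p)]\bigr)\in\mathbb R^2.$$
In both cases, the prior defines an inner product on the span. Every linear map $\Lambda$ therefore arises from some polynomial cost function.

Form the $3\times5$ array of vectors
$$\Gamma_t(m,s)=\Lambda\bigl(x_{t-1}(m)p_s\bigr).$$
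Suppose the earlier agents follow the schedule. Then agent $t$, having observed $(m,s)$, strictly prefers message $i$ exactly when $\Gamma_t(m,s)\in\mathcal K_i$, where
$$\mathcal K_0=\{(y,z):y,z<0\},\quad\mathcal K_*=\{(y,z):y>\max(0,z)\},\quad\mathcal K_1=\{(y,z):z>\max(0,y)\}.$$

For $t\le N+1$, and for each message $m$ that can occur, we need $\Gamma_t(m,s)\in\mathcal K_m$. The only exception is that $\Gamma_t(m_t,s_t)$ must lie in $\mathcal K_{m_t'}$ for $t\le N$. Later agents face the same problem as agent $N+1$.

By the independence of (6.2), we can realize every sequence of arrays obtained as follows.

- Row $0$ of $\Gamma_1$ is arbitrary, and its other rows are zero.
- To obtain $\Gamma_{t+1}$ from $\Gamma_t$, move a vector $\Lambda(\varphi_tp_s)$ from row $m_t$ to row $m_t'$ in each column $s$. These five vectors are arbitrary, except that their sum must be $\Gamma_t(m_t,s_t)$.

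**III. The columns $\alpha,\beta,\omega$.** Define $\Lambda'$ by keeping columns $0$ and $1$ equal to zero and using Table 6.1. Rows that are not displayed are unchanged.

| $t$ | Row | $\alpha$ | $\beta$ | $\omega$ |
|---|---|---|---|---|
| 1 | $0$ | $(7,-10)$ | $(-30,-30)$ | $(-30,-30)$ |
| 2 | $0$ | $(-3,-10)$ | $(-17,-40)$ | $(-40,-10)$ |
| 2 | $*$ | $(10,0)$ | $(-13,10)$ | $(10,-20)$ |
| 3 | $*$ | $(8,-4)$ | $(7,6)$ | $(5,-22)$ |
| 3 | $1$ | $(2,4)$ | $(-20,4)$ | $(5,2)$ |
| 4 | $*$ | $(8,-3)$ | $(7,6)$ | $(10,-21)$ |
| 4 | $1$ | $(2,3)$ | $(-20,4)$ | $(0,1)$ |

*Table 6.1: The first four arrays.*

The moved vectors sum to $(7,-10)$, $(-13,10)$ and $(5,2)$, as required, and each entry lies in its required cone. All later transfers use signal $0$ or $1$, so the arrays can remain constant from $t=4$ onward.

**IV. The columns $0$ and $1$.** We construct a second map $\Lambda''$ that meets the requirements in these two columns. Column $\omega$ absorbs the constraint on the sum. At each step we may therefore split freely, in each of the two columns, the sum of the two entries involved in the preceding transfer.

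Two kinds of split are available.

- If $i\ne i'$, there is a vector $\xi\in\mathcal K_i$ with $-\xi\in\mathcal K_{i'}$. Any vector $v$ then splits as $\lambda\xi+(v-\lambda\xi)$, with the parts in $\mathcal K_i$ and $\mathcal K_{i'}$ for all large $\lambda$.
- A vector in $\mathcal K_i$ splits into two halves in $\mathcal K_i$.

Start with entries in $\mathcal K_0$, and use the first kind of split for agents 2 and 3.

Consider the first agent of a block $B_i$, and let $j=1-i$. The adjustable rows are $*$ and $j$, while row $i$ already lies in $\mathcal K_i$. Splits of the first kind place row $j$ in $\mathcal K_j$ and give $\Gamma(*,i)\in\mathcal K_i$ and $\Gamma(*,j)\in\mathcal K_*$. Taking the last vector large enough, we obtain
$$\Gamma(*,i)+\Gamma(i,i)\in\mathcal K_i,\qquad\Gamma(*,j)+\Gamma(i,j)\in\mathcal K_*.$$

For the remaining agents of the block, the adjustable rows are $*$ and $i$, so these two sums are preserved. Halving the second sum implements $i\xrightarrow{j}*$, and halving the first implements $*\xrightarrow{i}i$. In each case, a split of the first kind makes the agent copy in the other column. The same kind of split makes agent $N+1$ copy in both columns.

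Finally, take $\Lambda=\lambda\Lambda'+\Lambda''$. The cones are open, and $\Lambda'$ vanishes in columns $0$ and $1$. For large $\lambda$, all requirements therefore hold. By induction, the schedule is the unique equilibrium. ∎

## 7 Conclusion

### 7.1 Research Summary

For finitely many hypotheses, the best guarantee that one cost function can give across balanced networks equals the performance of the best time-invariant automaton with as many states as there are messages. Constructions and lower bounds for the long-run Bayes loss of such automata thus carry over to myopic social learning.

On the tandem, the two-hypothesis benchmark remains exact for bounded log-concave signals and priority tie-breaking. Theorem 6 shows that the worst case over networks cannot be removed from the general result.

### 7.2 Areas for Future Research

We do not know the best tandem exponent for general bounded signals and two hypotheses. Theorems 2 and 5 place it between $1$ and $3/2$ times the Hellman–Cover exponent. The costs in Theorem 6 depend on $\epsilon$, and we do not know whether a single cost function with a unique equilibrium can make the error vanish. It is also open whether the network in Theorem 3 can always be taken to be deterministic.

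## Bibliography

[ADLO11] D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies*, 2011.

[BF04] A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior*, 2004.

[BHW92] S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 1992.

[BOS23] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[Che26] X. Chen. Comment on "Bayesian Learning in Social Networks": social learning with bounded beliefs. arXiv:2612.33492.

[Cov69] T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.

[Dia09] M. Dia. *On Decision Making in Tandem Networks*. Master's thesis, MIT, 2009.

[DOT13] K. Drakopoulos, A. Ozdaglar and J. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory*, 2013.

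[HC70] M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.

[HH12] H. Herrera and J. Hörner. A necessary and sufficient condition for information cascades. Working paper, 2012.

[How60] R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[KLLR24] N. Kartik, S. Lee, T. Liu and D. Rappoport. Beyond unbounded beliefs: how preferences and information interplay in social learning. *Econometrica*, 2024.

[Kop75] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory*, 1975.

[Lee93] I. H. Lee. On the convergence of informational cascades. *Journal of Economic Theory*, 1993.

[PR97] M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior*, 1997.

[SS00] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 2000.

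[SST21] L. Smith, P. Sørensen and J. Tian. Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies*, 2021.

[Sug26] T. Sugano. Social learning on deterministic networks. arXiv:2612.21919.

[Wil14] A. Wilson. Bounded memory and biases in information processing. *Econometrica*, 2014.

[Yak74] S. Yakowitz. Multiple hypothesis testing by finite memory algorithms. *Annals of Statistics*, 1974.
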